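\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{dsfont}
\usepackage{mathtools}
\allowdisplaybreaks

\newcommand{\len}{\ell}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\emb}{\mathbf{e}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Exact Limits and Sharp Rate-Distortion Bounds for Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the trade-off between rate and distortion in the summarization model of Arda and Yener, whose main theorem bounds the rate from below by a conditional rate-distortion function $R_S(D)$. We give the exact minimum distortion at every blocklength $n$, its limit, and its $n^{-1/2}$ correction. We show that $R\ge R_S(D)$ holds for all sources if and only if the summary set satisfies Kraft's inequality, and we find the best possible replacement for every summary set and text length distribution. Finally, for $m$-dimensional Gaussian embeddings, we prove that the mean summary length falls below the reverse water-filling value by at most $\frac14\log m+\mathcal{O}(1)$ letters. The coefficient $\frac14$ is optimal, and in the isotropic case our converse is tight within a constant at every distortion level.
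\end{abstract}

\section{Introduction}

A summary should be short and faithful, and it is natural to ask how short a faithful summary can be. Arda and Yener \cite{arda} pose this question for summarizers that map $n$ independent texts to $n$ summaries. Their main theorem asserts that a summarizer with rate $R$ and distortion $D$ obeys $R\ge R_S(D)$, where $R_S$ is a normalized conditional rate-distortion function. They evaluate this function by modeling text embeddings as Gaussian vectors. They do not determine which pairs $(R,D)$ can be attained.

The closest exact result concerns prompt compression. Reference \cite{nagle} observes that, with a fixed decoder, the optimal trade-off is a linear program, and solves it through its dual. There the rate is the average length ratio of a single prompt. The model of \cite{arda} instead imposes one constraint for each value of the total length of the block, and this makes the optimum depend on $n$.

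Summaries are also related to one-to-one codes, since one summary may be a prefix of another. In lossless coding, such codes can beat the entropy by a logarithmic term \cite{alon,szp}. In lossy coding of $m$-dimensional vectors, reference \cite{merhav} shows that their length is at least the Shannon lower bound minus $\mathcal{O}(\log m)$, and reference \cite{li} attains the rate-distortion function plus $2.01$ bits. These two bounds leave a logarithmic gap. Reference \cite{flamich} characterizes the optimal length within a constant, but for uniquely decodable codes.

In this work, we replace the theorem of \cite{arda} by matching converse and achievability results. First, we characterize the attainable pairs at every blocklength (Theorem~\ref{thm:exact}). Then we find the best possible inequality between $R$ and $R_S(D)$ (Theorem~\ref{thm:sharp}). It implies $R\ge R_S(D)$ for every summary set on which that bound is valid, strengthens it for sparse summary sets, and corrects it where it fails. Both results need only a finite mean text length, in place of a third moment. Next, we compute the second-order cost of a finite block (Theorem~\ref{thm:second}). Finally, we prove a converse for Gaussian embeddings with arbitrary covariances (Theorem~\ref{thm:gauss}). For isotropic Gaussian vectors it closes the gap between \cite{merhav} and \cite{li} to a constant, uniformly in the dimension and the distortion.

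\section{Problem Setup}

We use the model of \cite{arda}. The alphabet $\cA$ has $q\ge2$ letters, $\log$ is to the base $q$, and $\ln$ is the natural logarithm. Texts $T,T_1,T_2,\dots$ are i.i.d.\ with law $p_T$, whose support $\cT\subset\cA^*$ consists of nonempty strings. We write $\len(\cdot)$ for length, $L=\len(T)$, $L_i=\len(T_i)$ and $N_n=L_1+\dots+L_n$, and we assume that $\bar L=\E[L]<\infty$. Summaries belong to a set $\cS\subset\cA^*$, and $d:\cT\times\cS\to[0,\infty)$ is the distortion function.

Let $\cS(k)=\{s\in\cS:\len(s)\le k\}$. Fix a shortest summary $s_0$, and put $k_0=\len(s_0)$ and $d_0(t)=d(t,s_0)$. Let $l_0$ be the smallest text length. We assume $k_0\le l_0$, since otherwise no summarizer exists, and we put $R_{\min}=k_0/l_0$.

\begin{definition}
An \emph{$(n,R,D)$-summarizer} is a kernel $p_{S^n|T^n}$ from $\cT^n$ to $\cS^n$ such that, almost surely, $\len(S_i)\le L_i$ for all $i$ and
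\begin{equation}\label{eq:rate}
\E\Big[\sum_{i=1}^n\len(S_i)\,\Big|\,N_n\Big]\le RN_n,
\end{equation}
and such that $\frac1n\sum_{i=1}^n\E[d(T_i,S_i)]\le D$.
\end{definition}

\begin{definition}[\cite{arda}]
The summarizer rate-distortion function is
\begin{equation}
R_S(D)=\frac1{\bar L}\ \inf_{p_{S|T}:\,\E[d(T,S)]\le D}I(T;S\mid L).
\end{equation}
\end{definition}

Theorem~1 of \cite{arda} states that every $(n,R,D)$-summarizer has $R\ge R_S(D)$. The following example shows that a condition on $\cS$ is needed.

\begin{example}\label{ex:four}
Example~1 of \cite{arda} has four equiprobable binary texts $t_1,\dots,t_4$ of length $4$ and the summaries $(s_1,\dots,s_4)=(\mathtt{0},\mathtt{10},\mathtt{110},\mathtt{111})$. The distortion $d(t_j,s_i)$ is $j-i$ for $i\le j$ and $5$ otherwise. At zero distortion the summary determines the text, so $R_S(0)=1/2$.

Now rename the summaries $(\mathtt{0},\mathtt{1},\mathtt{00},\mathtt{01})$. The function $R_S$ is unchanged, but the map $t_i\mapsto s_i$ has zero distortion and rate $3/8<R_S(0)$.
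\end{example}

The step that fails is (13) in \cite{arda}, which counts tuples of summaries as if they were single strings. Different tuples can have the same concatenation.

\section{Exact Limits of Summarizers}

We first characterize the attainable pairs and then determine how they are related to $R_S(D)$.

\begin{definition}
For $R\ge R_{\min}$ and $\beta\ge0$, let
\begin{equation}\label{eq:f}
f_\beta(t)=\min_{s\in\cS(\len(t))}\big\{d(t,s)+\beta\big(\len(s)-R\len(t)\big)\big\}.
\end{equation}
With $F_n(\beta)=\E[f_\beta(T_1)\mid N_n]$ and $F(\beta)=\E[f_\beta(T)]$, define
\begin{equation}
D_n(R)=\E\Big[\sup_{\beta\ge0}F_n(\beta)\Big],\quad D_\infty(R)=\sup_{\beta\ge0}F(\beta).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:f}
The map $\beta\mapsto f_\beta(t)$ is concave and Lipschitz with constant $(1+R)\len(t)$, and $-\beta R\len(t)\le f_\beta(t)\le d_0(t)$.
\end{lemma}
\begin{IEEEproof}
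It is a minimum of affine functions with nonnegative intercepts and slopes in $[-R\len(t),\len(t)]$. For the upper bound, take $s=s_0$ and use $k_0\le Rl_0\le R\len(t)$.
\end{IEEEproof}

\begin{lemma}\label{lem:avg}
If an $(n,R,D)$-summarizer exists, then some $p_{S|T}$ satisfies $\E[d(T,S)]\le D$ and
\begin{equation}\label{eq:single}
\len(S)\le L\ \text{ a.s.},\qquad \E[\len(S)]\le R\bar L .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Take $(T_i,S_i)$ at an independent uniform index $i$, and take expectations in \eqref{eq:rate}.
\end{IEEEproof}

\begin{theorem}\label{thm:exact}
An $(n,R,D)$-summarizer exists if and only if $R\ge R_{\min}$ and $D\ge D_n(R)$. If $R\ge R_{\min}$ and $\E[d_0(T)]<\infty$, then $D_n(R)$ is non-increasing in $n$ and tends to $D_\infty(R)$. This limit equals the infimum of $\E[d(T,S)]$ under \eqref{eq:single}.
\end{theorem}

\begin{IEEEproof}[Proof Sketch]
Given $N_n$, the texts have a common law with finite support, and the problem becomes a linear program of the kind solved in \cite{nagle}. Its dual value is $\sup_\beta F_n(\beta)$. The functions $F_n$ form a reverse martingale, which gives the monotonicity. The full proof is in Appendix~\ref{app:exact}.
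\end{IEEEproof}

We now ask for the strongest conclusion about $R_S(D)$ that can be drawn from the rate of a summarizer.

\begin{definition}
Let $\cS_l^\circ$ consist of $\min\{q^l,|\cS(l)|\}$ shortest elements of $\cS(l)$, and let $Z_l(\alpha)=\sum_{s\in\cS_l^\circ}q^{-\alpha\len(s)}$. Define
\begin{equation}
\Psi(R)=\inf_{\alpha\ge0}\Big\{\alpha R+\frac{\E[\log Z_L(\alpha)]}{\bar L}\Big\}.
\end{equation}
The expectation is finite because $-\alpha k_0\le\log Z_l(\alpha)\le l$.
\end{definition}

\begin{theorem}\label{thm:sharp}
Every $(n,R,D)$-summarizer satisfies
\begin{equation}\label{eq:sharp}
R_S(D)\le\Psi(R).
\end{equation}
For every $\cS$, every law of $L$ and every $R\ge R_{\min}$, this is best possible: $\Psi(R)$ is the supremum of $R_S(D)$ over all sources with that length law, all $d$, and all $(n,D)$ for which an $(n,R,D)$-summarizer exists.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:sharp}, which also proves the following consequences.
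\end{IEEEproof}

\begin{corollary}\label{cor:kraft}
Fix the summary set $\cS$.

(a) For $\alpha\ge0$, the bound $\alpha R\ge R_S(D)$ holds for all sources, distortion functions and summarizers if and only if $\sum_{s\in\cS}q^{-\alpha\len(s)}\le1$.

(b) If $|\cS(k)|\le Bq^{hk}$ for all $k\ge0$, then every $(n,R,D)$-summarizer satisfies
\begin{equation}\label{eq:growth}
h\bar LR\ \ge\ \bar LR_S(D)-\log\big(eB(1+\bar LR)\big).
\end{equation}
\end{corollary}

\begin{remark}
By (a) with $\alpha=1$, Kraft's inequality is exactly the hypothesis missing from \cite[Theorem~1]{arda}. By (b), if the admissible summaries have growth exponent $h<1$, then the lower bound on the rate improves by the factor $1/h$, up to a logarithmic term. The converse uses the classical maximum-entropy argument for symbols with costs \cite{shannon,alon,merhav}. Theorem~\ref{thm:sharp} identifies the form of that argument which is exactly sharp for summarizers.
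\end{remark}

\section{Computing $D_n(R)$}

Given $N_n=j$, the first text equals $t$ with probability
\begin{equation}
p_T(t)\,\frac{\Pr(N_{n-1}=j-\len(t))}{\Pr(N_n=j)} .
\end{equation}
Thus $F_n$ is piecewise linear, with final slope $k_0-Rj/n\le0$, and its maximum is at $\beta=0$ or at a breakpoint.

\emph{Example~\ref{ex:four} (continued):} When $L$ is constant, $F_n=F$. For the original summaries the breakpoints are $1$ and $3/2$, so for all $n$ and all $R\ge1/4$,
\begin{equation}
D_n(R)=\max\big\{0,\ \tfrac94-4R,\ 3-6R\big\}.
\end{equation}
The corner points $(R,D)=(\frac14,\frac32),(\frac38,\frac34),(\frac9{16},0)$ are the three one-shot summarizers constructed in \cite{arda}. They are therefore optimal, and no blocklength reduces their distance from $R_S(D)$.

When the length varies, long blocks can help. The next result gives the size of this effect.

\begin{theorem}\label{thm:second}
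Let $R\ge R_{\min}$ be positive, let $0<\sigma^2=\Var(L)<\infty$, and let $\E[d_0(T)^2]<\infty$. The maximizers of $F$ form a compact interval $[\beta_-,\beta_+]$. With $\phi=f_{\beta_+}-f_{\beta_-}$,
\begin{equation}
D_n(R)=D_\infty(R)+\frac{|\Cov(\phi(T),L)|}{\sigma\sqrt{2\pi n}}+o\big(n^{-1/2}\big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:second}.
\end{IEEEproof}

The $n^{-1/2}$ term vanishes when the maximizer is unique. A similar link between dual degeneracy and square-root losses is known in online resource allocation \cite{vera}.

\begin{example}
Let $\mathtt{00}$ and $\mathtt{0000}$ be equiprobable texts, $\cS=\{\mathtt{0},\mathtt{00}\}$ and $R=1/2$. Let $d(\mathtt{00},\mathtt{0})=1$, and let all other distortions be zero. Then $f_\beta(\mathtt{00})=\min\{1,\beta\}$ and $f_\beta(\mathtt{0000})=-\beta$. If $J$ is the number of short texts in the block, then $D_n(R)=\E[(2J-n)^+]/n\sim(2\pi n)^{-1/2}$. Zero distortion is approached but never attained.
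\end{example}

\section{Bounding the Rate From Embeddings}

Reference \cite{arda} approximates $R_S(D)$ by fitting Gaussian laws to text embeddings and applying reverse water-filling. We now determine how far the rate can fall below the resulting curve. A discrete source is never exactly a nondegenerate Gaussian, so we include the error of the fit.

\begin{definition}\label{def:gauss}
Let $\emb:\cT\cup\cS\to\mathbb{R}^m$ and $d(t,s)=\|\emb(t)-\emb(s)\|^2$. The source is \emph{$\delta$-Gaussian} if $T$ can be coupled with a square-integrable vector $\mathbf G$ such that $\E\|\emb(T)-\mathbf G\|^2\le\delta^2$ and, given $L=l$, $\mathbf G$ is Gaussian. Let $\lambda_{l,1},\dots,\lambda_{l,m}$ be the eigenvalues of its conditional covariance.

For $0<D_0<\E\sum_i\lambda_{L,i}$, let $c$ solve $\E\sum_i\min\{c,\lambda_{L,i}\}=D_0$. Put $a_{l,i}=\max\{1,\lambda_{l,i}/c\}$ and
\begin{gather}
r=\frac12\E\sum_{i=1}^m\ln a_{L,i},\qquad \kappa_l=\sum_{i=1}^m\Big(1-\frac1{a_{l,i}}\Big),\\
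\Gamma(D_0)=\frac12\,\E\Big[\log\min\Big\{1+r,\ \frac{m}{\sqrt m+\kappa_L}\Big\}\Big].
\end{gather}
The water-filling curve of \cite[Theorem~2]{arda} is $R_G(D_0)=r/(\bar L\ln q)$.
\end{definition}

\begin{theorem}\label{thm:gauss}
Let $h>0$ and $|\cS(k)|\le Bq^{hk}$ for all $k\ge0$.

(a) Let the source be $\delta$-Gaussian, and let $D_0=(\sqrt D+\delta)^2$ lie in the range of Definition~\ref{def:gauss}. Every $(n,R,D)$-summarizer satisfies
\begin{equation}\label{eq:gauss}
h\bar LR\ \ge\ \bar LR_G(D_0)-\Gamma(D_0)-\log(CB),
\end{equation}
where $C$ is an absolute constant.

(b) Suppose also that $|\cS(k)|\ge bq^{hk}$ for some $b>0$ and all $k\ge k_0$. Let $m\ge1$ and $0<D_0<m$. For all small $\delta>0$, there are a source of constant length, an embedding that makes it $\delta$-Gaussian with identity covariance, and a $(1,R,D)$-summarizer with $(\sqrt D+\delta)^2=D_0$ and
\begin{equation}
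h\bar LR\ \le\ \bar LR_G(D_0)-\Gamma(D_0)+C',
\end{equation}
where $C'$ depends only on $b$, $h$ and $k_0$.
\end{theorem}

\begin{IEEEproof}[Proof Sketch]
For (a), we bound the probability that one summary is unusually close to the text, uniformly over the location of its embedding, and sum over the summaries in order of length. For (b), the main range is $1\le r\le m$. Covering the sphere by caps then costs $\frac12\ln r$ nats beyond $r$. However, the rate can be spread over a window of width $W\approx\min\{r,\sqrt m\}$ at constant cost, and the length of the summary then carries $\ln W$ nats for free. The full proof is in Appendix~\ref{app:gauss}.
\end{IEEEproof}

\begin{remark}\label{rem:iso}
Both parts apply to $\cS=\cA^*$ with $h=b=1$ and $B=2$. We always have $\Gamma\le\frac14\log m$, whereas the loss in \eqref{eq:growth} grows with the summary length. For identity covariance, $\kappa_l=m(1-e^{-2r/m})$ is within constant factors of $\min\{r,m\}$, so
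\begin{equation}\label{eq:profile}
\Gamma(D_0)=\tfrac12\log\big(1+\min\{r,\,m/r\}\big)+\mathcal{O}(1).
\end{equation}
At a fixed distortion per coordinate, the water-filling curve is thus a valid bound up to a constant number of letters. At $r=\sqrt m$ it can be beaten by $\frac14\log m-\mathcal{O}(1)$ letters.
\end{remark}

\section{Conclusion}

We have found the exact limit of summarizers at every blocklength, the best bound in terms of $R_S(D)$, and a converse for Gaussian embeddings that is tight within a constant in the isotropic case. The exact formula requires the minimization in \eqref{eq:f}, which may be expensive for large summary sets. We have not optimized the constants in Theorem~\ref{thm:gauss}, and we do not claim that \eqref{eq:gauss} is tight for every covariance or for a given language model.

\appendices

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

By symmetry, for any function $g$ on $\cT$,
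\begin{equation}\label{eq:exch}
\E[g(T_1)\mid N_n]=\E\Big[\frac1n\sum_{i=1}^ng(T_i)\,\Big|\,N_n\Big].
\end{equation}
These are finite sums for each value of $N_n$. In particular, $\E[L_1\mid N_n]=N_n/n$.

\emph{Converse.} The event $N_n=nl_0$ has positive probability, so \eqref{eq:rate} forces $R\ge R_{\min}$. For every $\beta\ge0$,
\[
d(T_i,S_i)\ge f_\beta(T_i)+\beta\big(RL_i-\len(S_i)\big).
\]
Average over $i$ and condition on $N_n$. By \eqref{eq:rate} and \eqref{eq:exch}, the conditional distortion is at least $F_n(\beta)$. Taking the supremum over $\beta$ and then the expectation gives $D\ge D_n(R)$.

\emph{Achievability.} Fix a possible value $j$ of $N_n$. Under the law of $T_1$ given $N_n=j$, minimize $\E[d(T_1,S)]$ over kernels with $\len(S)\le L_1$ and $\E[\len(S)]\le Rj/n$. This is a finite linear program, and $S=s_0$ is feasible. By linear programming duality, some kernel attains the value $\sup_\beta F_n(\beta)$. The summarizer computes $N_n$ and applies the corresponding kernel to each text. It satisfies \eqref{eq:rate} and has distortion $D_n(R)$.

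\emph{Monotonicity.} Since $L_{n+1}$ is independent of $(T_1,N_n)$, we have $F_n(\beta)=\E[f_\beta(T_1)\mid N_n,L_{n+1}]$. Hence
\[
F_{n+1}(\beta)=\E[F_n(\beta)\mid N_{n+1}]\le\E[\sup F_n\mid N_{n+1}],
\]
which gives $D_{n+1}(R)\le D_n(R)$.

\emph{Limit.} If $R\bar L=k_0$, then $RL=k_0$ almost surely. In this case $f_\beta$ is nonnegative and non-decreasing in $\beta$, and monotone convergence gives $D_n(R)=D_\infty(R)$.

Otherwise $R\bar L>k_0$, and
\begin{equation}\label{eq:coercive}
F(\beta)\le\E[d_0(T)]-\beta(R\bar L-k_0)\to-\infty .
\end{equation}
Choose $\beta_1$ with $F(\beta_1)<F(0)$. By \eqref{eq:exch} and the law of large numbers, $F_n(\beta)\to F(\beta)$ in mean for each $\beta$. The function $F_n$ has Lipschitz constant $(1+R)N_n/n$, whose mean does not depend on $n$. Hence $F_n\to F$ uniformly on $[0,\beta_1]$ in probability. With probability tending to one, $F_n(\beta_1)<F_n(0)$, and then concavity places the maximum of $F_n$ in $[0,\beta_1]$. Thus $\sup F_n\to\sup F$ in probability. By Lemma~\ref{lem:f},
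\[
0\le\sup F_n\le\E[d_0(T_1)\mid N_n],
\]
so the sequence is uniformly integrable and $D_n(R)\to D_\infty(R)$.

Finally, \eqref{eq:single} implies $\E[d(T,S)]\ge F(\beta)$ for all $\beta$. The infimum under \eqref{eq:single} is thus at least $D_\infty(R)$. By Lemma~\ref{lem:avg} it is at most $D_n(R)$ for all $n$. \hfill\IEEEQED

\section{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:kraft}}\label{app:sharp}

\emph{The bound.} Take the kernel of Lemma~\ref{lem:avg}, and fix $l$ and $\alpha\ge0$. On the texts of length $l$, the kernel is a convex combination of finitely many deterministic maps into $\cS(l)$. The image $\mathcal U$ of such a map has at most $q^l$ elements, so $\sum_{s\in\mathcal U}q^{-\alpha\len(s)}\le Z_l(\alpha)$. Compare its output law with the law on $\mathcal U$ proportional to $q^{-\alpha\len(s)}$. Nonnegativity of relative entropy gives
\[
I(T;S\mid L=l)\le\alpha\,\E[\len(S)\mid L=l]+\log Z_l(\alpha).
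\]
The left side is convex in the kernel and the right side is affine, so the inequality also holds for the convex combination. Averaging over $l$ proves \eqref{eq:sharp}.

\emph{Sharpness.} Given $L=l$, let $S_\alpha$ have the law $q^{-\alpha\len(s)}/Z_l(\alpha)$ on $\cS_l^\circ$. With $\mu(\alpha)=\E[\len(S_\alpha)]$,
\begin{equation}\label{eq:gibbs}
H(S_\alpha\mid L)=\alpha\mu(\alpha)+\E[\log Z_L(\alpha)].
\end{equation}
By dominated convergence, $\mu$ is continuous and tends to $k_0$ as $\alpha\to\infty$. We choose $S^*$ as follows.
\begin{itemize}
\item If $\mu(0)\le R\bar L$, take $S_\alpha$ with $\alpha=0$.
\item If $k_0<R\bar L<\mu(0)$, take $S_\alpha$ with $\mu(\alpha)=R\bar L$.
\item If $R\bar L=k_0$, take $S^*$ uniform on $\cS(k_0)$ and independent of $L$. Here $\alpha k_0+\E[\log Z_L(\alpha)]\to\log|\cS(k_0)|$ by dominated convergence.
\end{itemize}
In each case, $\E[\len(S^*)]\le R\bar L$ and $H(S^*\mid L)\ge\bar L\Psi(R)$.

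Choose injections $\iota_l:\cS_l^\circ\to\cA^l$ and let $T=\iota_L(S^*)$. Put $d(t,s)=0$ if $t=\iota_{\len(t)}(s)$, and $d(t,s)=1$ otherwise. The pair $(T,S^*)$ satisfies \eqref{eq:single} with zero distortion. By Theorem~\ref{thm:exact}, an $(n,R,D)$-summarizer exists for every $D>0$ once $n$ is large.

For any kernel with distortion at most $D$, the pair $(S,L)$ determines $T$ outside the event $\mathcal E=\{d(T,S)=1\}$, and $\Pr(\mathcal E)\le D$. As in Fano's inequality,
\[
H(T\mid S,L)\le H(\mathds 1_{\mathcal E})+\E[L\mathds 1_{\mathcal E}].
\]
Since $L$ is integrable, the right side tends to zero with $D$, uniformly over the kernel. Thus $R_S(D)\to H(T\mid L)/\bar L\ge\Psi(R)$ as $D\to0$. This proves the theorem.

\emph{Corollary~\ref{cor:kraft}(a).} If the sum is at most one, then $Z_l(\alpha)\le1$ and $\Psi(R)\le\alpha R$. Otherwise the sum over some $\cS(k)$ exceeds one. Let $L=l=k+1$. Since $|\cS(k)|<q^l$, we have $\cS(k)\subset\cS_l^\circ$ and $Z_l(\alpha)>1$. Use the construction above with $S^*=S_\alpha$. The map $\iota_l^{-1}$ is a $(1,R,0)$-summarizer with $R=\mu(\alpha)/l$, and \eqref{eq:gibbs} gives $R_S(0)=H(S_\alpha)/l>\alpha R$.

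\emph{Corollary~\ref{cor:kraft}(b).} For $\alpha>h$, we have $Z_l(\alpha)\le B/(1-q^{h-\alpha})$. If $x=\bar LR>0$, take $\alpha=h+\log(1+1/x)$. Then
\[
\bar L\Psi(R)\le hx+x\log(1+1/x)+\log\big(B(1+x)\big),
\]
and $x\log(1+1/x)\le\log e$. If $x=0$, let $\alpha\to\infty$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:second}}\label{app:second}

We have $R\bar L>Rl_0\ge k_0$. By \eqref{eq:coercive}, the maximizers of the continuous concave function $F$ form a compact interval. We will use the following consequence of \eqref{eq:exch}:
\begin{equation}\label{eq:var}
\Var\big(\E[g(T_1)\mid N_n]\big)\le\Var(g(T))/n .
\end{equation}

\emph{Step 1: restriction to $[\beta_-,\beta_+]$.} Let $\Delta=\sup_{\beta\ge\beta_+}F_n(\beta)-F_n(\beta_+)$. Fix $\epsilon>0$ and let $\mathcal B=\{F_n(\beta_++\epsilon)>F_n(\beta_+)\}$. Since $F(\beta_++\epsilon)<F(\beta_+)$, Chebyshev's inequality and \eqref{eq:var} give $\Pr(\mathcal B)=\mathcal O(1/n)$. By Lemma~\ref{lem:f}, $\Delta\le U_n=\E[d_0(T_1)+\beta_+RL_1\mid N_n]$. Therefore
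\[
\E[\Delta\mathds 1_{\mathcal B}]\le\E[U_n]\Pr(\mathcal B)+\sqrt{\Var(U_n)\Pr(\mathcal B)}=\mathcal O(1/n).
\]
Outside $\mathcal B$, concavity gives $\Delta\le\epsilon\,(F_n'(\beta_+))^+$, where $F_n'$ is the right derivative. This derivative has mean $F'(\beta_+)\le0$. By \eqref{eq:var}, its variance is at most $(1+R)^2\E[L^2]/n$. Hence
\[
\limsup_{n\to\infty}\sqrt n\,\E[\Delta]\le\epsilon(1+R)\sqrt{\E[L^2]} .
\]
As $\epsilon$ is arbitrary, $\E[\Delta]=o(n^{-1/2})$. If $\beta_->0$, the same argument with left derivatives handles $\beta\le\beta_-$.

On $[\beta_-,\beta_+]$, the constant function $F$ is a positive combination of the concave functions $f_\beta(t)$. Each of them is therefore affine there, and so is $F_n$. Its maximum on the interval is at an endpoint, and both endpoint values have mean $D_\infty(R)$. Thus
\begin{equation}\label{eq:half}
D_n(R)=D_\infty(R)+\tfrac12\E\big|\E[\phi(T_1)\mid N_n]\big|+o(n^{-1/2}).
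\end{equation}

\emph{Step 2: the conditional mean.} Estimates of this kind go back to \cite{zabell}. We give a direct proof under second moments. The variable $\phi(T)$ has mean zero and is bounded by a multiple of $L$ in absolute value. Write
\[
\phi(T)=\frac{\Cov(\phi(T),L)}{\sigma^2}(L-\bar L)+g(T),
\]
so that $\E[g(T)]=\E[g(T)L]=0$. By the central limit theorem and uniform integrability, $\sqrt n\,\E|N_n/n-\bar L|\to\sigma\sqrt{2/\pi}$. In view of \eqref{eq:half}, it remains to prove
\begin{equation}\label{eq:resid}
\sum_j\big|\E[g(T_1)\mathds 1\{N_n=j\}]\big|=o(n^{-1/2}).
\end{equation}

After an affine change of $L$, we may assume that it is integer valued with maximal span one. Then $|\E e^{\mathrm i\theta L}|\le e^{-c_0\theta^2}$ on $[-\pi,\pi]$ for some $c_0>0$. The function $\hat g(\theta)=\E[g(T)e^{\mathrm i\theta L}]$ is continuously differentiable with $\hat g(0)=\hat g'(0)=0$, so $\hat g(\theta)=o(|\theta|)$. By Fourier inversion, every term in \eqref{eq:resid} is at most
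\[
\frac1{2\pi}\int_{-\pi}^{\pi}|\hat g(\theta)|\,e^{-c_0(n-1)\theta^2}d\theta=o(1/n).
\]
For fixed $A$, the terms with $|j-n\bar L|\le A\sqrt n$ thus contribute $o(n^{-1/2})$. By the Cauchy--Schwarz and Chebyshev inequalities and \eqref{eq:var}, the others contribute at most $\sqrt{\Var(g(T))/n}\cdot\sigma/A$. Letting $A\to\infty$ proves \eqref{eq:resid}. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Throughout, $X$ is a standard Gaussian vector in $\mathbb R^m$ with law $\gamma$. The symbols $C$ and $c_0$ denote positive absolute constants that may change from line to line.

\subsection{A Bound for Arbitrary Codebooks}

Fix $a_1,\dots,a_m\ge1$. Put $\rho_i=1-1/a_i$, $\kappa=\sum_i\rho_i$, $r_a=\frac12\sum_i\ln a_i$, and
\[
V_y(x)=r_a+\frac12\|x\|^2-\frac12\sum_ia_i(x_i-y_i)^2 .
\]
This is the Gaussian form of the quantity used in converses based on tilted information \cite{kostina}. We estimate its tail by a change of measure and a local bound, in the manner of \cite{bahadur}. The difficulty is that the estimate must be uniform in $y$ and summable over a whole codebook.

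\begin{lemma}\label{lem:sup}
For all $y_1,y_2,\ldots\in\mathbb R^m$ and $0<\epsilon\le1$,
\begin{multline}
\E\sup_k\big\{V_{y_k}(X)-(1+\epsilon)\ln k\big\}\\
\le\frac12\ln\min\Big\{\frac1\epsilon,\ \frac m{\sqrt m+\kappa}\Big\}+C .
\end{multline}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: a local estimate.} Suppose that a function $U$ satisfies $e^Ud\gamma=M\,dP$, where $M>0$ and $P$ is the product of the laws $\mathcal N(\mu_i,1/a_i')$ with $a_i'\ge3/4$. Put $\xi_i=\mu_i/\sqrt{a_i'}$ and $\zeta_i=1-1/a_i'$. We claim that, for all real $u$,
\begin{equation}\label{eq:local}
\gamma(U>u)\le\frac{CMe^{-u}}{1+\|\xi\|+\|\zeta\|}.
\end{equation}
Under $P$, $U$ is a constant plus $\sum_i(\xi_iZ_i-\zeta_iZ_i^2/2)$, where the $Z_i$ are independent standard Gaussians. Its characteristic function $\chi$ satisfies
\[
|\chi(\theta)|=\prod_i(1+\theta^2\zeta_i^2)^{-1/4}\,e^{-\theta^2\xi_i^2/(2+2\theta^2\zeta_i^2)} .
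\]
Since $|\zeta_i|\le1$, this is at most $e^{-\theta^2(\|\xi\|^2+\|\zeta\|^2)/8}$ for $|\theta|\le1$. Esseen's concentration inequality \cite[Ch.~III]{petrov} states that every interval of length one has probability at most $C\int_{-1}^1|\chi(\theta)|d\theta$. Here this is at most $C/(1+\|\xi\|+\|\zeta\|)$. Splitting $\gamma(U>u)=M\,\E_P[e^{-U}\mathds 1\{U>u\}]$ into intervals of length one gives \eqref{eq:local}.

\emph{Step 2: two changes of measure.} Let $\nu=1+\|\rho\|$ and
\begin{gather*}
Q_1(x)=\frac12\sum_i(x_i^2-1),\quad Q_2(x)=\frac12\sum_i\rho_i(x_i^2-1),\\
\psi=|Q_1|/\sqrt m+|Q_2|/\nu .
\end{gather*}
Then $\E[\psi(X)]\le\sqrt2$. Fix $y\in\mathbb R^m$ and $v\in\mathbb R$, and put
\[
\tau^2=\sum_iy_i^2/a_i,\qquad \Pi=e^v\,\gamma(V_y-\psi>v).
\]
We take $U=(1+\eta)V_y-\eta Q_j$, with $|\eta|=1/(4\sqrt m)$ for $j=1$ and $|\eta|=1/(4\nu)$ for $j=2$. In both cases $|\eta|\le1/4$ and $|\eta Q_j|\le(1+\eta)\psi$. Hence $V_y-\psi>v$ implies $U>(1+\eta)v$, and \eqref{eq:local} gives
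\begin{equation}\label{eq:Pi}
\Pi\le\frac{CMe^{-\eta v}}{1+\|\xi\|+\|\zeta\|}.
\end{equation}
We compute the parameters in each case, using $x-\ln(1+x)\le x^2$ for $|x|\le1/4$.

For $j=1$, we have $a_i'=(1+\eta)a_i\ge3/4$, $\mu_i=y_i$, and
\[
\ln M=\eta r_a+\frac m2\big(\eta-\ln(1+\eta)\big)\le\eta r_a+1 .
\]
Also $\|\xi\|=\tau/\sqrt{1+\eta}$ and $\|\zeta-\rho\|\le\sqrt m\,|\eta|/(1+\eta)\le1/3$. Giving $\eta$ the sign of $v-r_a$ in \eqref{eq:Pi} yields
\begin{equation}\label{eq:first}
\Pi\le\frac C{\nu+\tau}\,e^{-|v-r_a|/(4\sqrt m)} .
\end{equation}

For $j=2$, put $\omega_i=1-a_i^{-2}=2\rho_i-\rho_i^2\in[0,1]$. Completing the square gives $a_i'=a_i(1+\eta\omega_i)\ge3/4$ and
\begin{align*}
\ln M&=\eta r_a+\frac{\eta\kappa}2-\frac12\sum_i\ln(1+\eta\omega_i)\\
&\qquad+\sum_i\frac{\eta(1+\eta)y_i^2}{2a_i'}\\
&\le\eta v_0+1+|\eta|\tau^2,
\end{align*}
where $v_0=r_a-\kappa/2+\|\rho\|^2/2$. The inequality uses $\eta^2\|\omega\|^2\le4\eta^2\|\rho\|^2\le1/4$. Moreover,
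\[
\zeta_i=\frac{\rho_i+\eta\omega_i}{1+\eta\omega_i}\ge\frac25\rho_i .
\]
Giving $\eta$ the sign of $v-v_0$ yields
\begin{equation}\label{eq:secondtilt}
\Pi\le\frac C\nu\,e^{-(|v-v_0|-\tau^2)/(4\nu)} .
\end{equation}

\emph{Step 3: a bound free of $y$.} If $\tau^2\le|v-v_0|/2$, use \eqref{eq:secondtilt}. Otherwise use \eqref{eq:first}, together with
\[
1+|v-r_a+\kappa/2|\le1+2\tau^2+\|\rho\|^2/2\le2(\nu+\tau)^2 .
\]
In either case $\Pi\le Cw(v)$, where
\[
w(v)=\frac{e^{-|v-v_0|/(8\nu)}}\nu+\frac{e^{-|v-r_a|/(4\sqrt m)}}{\sqrt{1+|v-r_a+\kappa/2|}} .
\]

\emph{Step 4: summation.} Let $Y$ be the supremum in the lemma. By the union bound, for all real $u$,
\begin{align*}
\Pr(Y-\psi(X)>u)&\le Ce^{-u}\sum_{k\ge1}\frac{w(u+(1+\epsilon)\ln k)}{k^{1+\epsilon}}\\
&\le Ce^{-u}\int_0^\infty e^{-\epsilon z/2}\,w(u+z)\,dz .
\end{align*}
The comparison with the integral holds because $\ln w$ is $1$-Lipschitz and $\frac1{2k}\le\ln(k+1)-\ln k\le1$.

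The first term of $w$ contributes at most $16$ to the integral. For the second term we use the elementary bound
\[
\int_{\mathbb R}\frac{e^{-|z|/s}}{\sqrt{|z+z_0|}}\,dz\le\frac{Cs}{\sqrt{s+|z_0|}},\qquad s>0,\ z_0\in\mathbb R .
\]
If we keep only the exponential factor $e^{-\epsilon z/2}$, it gives $C\epsilon^{-1/2}$. If we keep only the other exponential factor, it gives $C\sqrt{m/(\sqrt m+\kappa)}$.

Let $\Lambda$ be the minimum in the statement of the lemma. Since $\Lambda\ge1/2$, we obtain $\Pr(Y-\psi(X)>u)\le C\sqrt\Lambda\,e^{-u}$ for all $u$. Integrating this tail bound gives $\E[Y]\le\ln(C\sqrt\Lambda)+1+\sqrt2$.
\end{IEEEproof}

\subsection{Proof of Part (a)}

Take $p_{S|T}$ from Lemma~\ref{lem:avg}, with $S$ conditionally independent of $\mathbf G$ given $T$. By Minkowski's inequality, $\E\|\mathbf G-\emb(S)\|^2\le D_0$. List $\cS$ in order of length and let $K$ be the position of $S$. Then $K\le|\cS(\len(S))|$, so
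\begin{equation}\label{eq:rank}
\E[\log K]\le h\bar LR+\log B .
\end{equation}

Condition on $L=l$ and omit the index $l$. After a translation and a rotation, $G_i=\sqrt{\lambda_i}X_i$, where we add independent Gaussians $X_i$ for any zero eigenvalues. For a summary whose embedding has coordinates $z_i$, let $y_i=z_i/\sqrt{\lambda_i}$ if $\lambda_i>c$, and $y_i=\sqrt{\lambda_i}z_i/c$ otherwise. Then
\[
r_a+\frac1{2c}\sum_i\Big(\min\{c,\lambda_i\}X_i^2-(G_i-z_i)^2\Big)\le V_y(X).
\]
Indeed, the terms with $\lambda_i>c$ agree on the two sides. For the others, the left term is $X_iy_i-z_i^2/(2c)$, the right term is $X_iy_i-y_i^2/2$, and $y_i^2\le z_i^2/c$.

Apply Lemma~\ref{lem:sup} to the listed summaries with $\epsilon=1/(1+r)$, and average over $l$. Since $\E\sum_i\min\{c,\lambda_{L,i}\}=D_0$, we get
\[
r\le(1+\epsilon)\E[\ln K]+\Gamma(D_0)\ln q+C .
\]
If $\E[\ln K]\le r$, then $\epsilon\E[\ln K]\le1$, and so $r\le\E[\ln K]+\Gamma(D_0)\ln q+C$. This conclusion also holds if $\E[\ln K]>r$, because $\Gamma(D_0)\ln q\ge-\frac12\ln2$. Dividing by $\ln q$ and using \eqref{eq:rank} proves \eqref{eq:gauss}.

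\subsection{A Matching Codebook}

\begin{lemma}\label{lem:code}
For every $m\ge1$ and $r>0$, there are points $y_1,y_2,\ldots\in\mathbb R^m$ and an index $K$, jointly distributed with $X$, such that $\E\|X-y_K\|^2\le me^{-2r/m}$ and
\[
\E[\ln K]\le r-\tfrac12\ln\big(1+\min\{r,m/r\}\big)+C .
\]
\end{lemma}

\begin{IEEEproof}
By \cite[Corollary~3]{li}, any source with rate-distortion function $R(\cdot)$, in bits, has a code with a positive integer description $K$, expected distortion at most $D$, and $\E[\log_2K]\le R(D)+2.01$. This proves the lemma when $\min\{r,m/r\}<4$. Assume from now on that $4\le r\le m/4$, so that $m\ge16$. We superpose random spherical codebooks \cite{sakrison} of different rates.

\emph{Caps.} Let $\Theta$ be uniform on the unit sphere, and put $\varrho(v)=1-e^{-2v/m}$. The density of $\Theta_1$ at $s\in(0,1)$ is at least $c_0\sqrt m\,(1-s^2)^{(m-3)/2}$. Substitute $s=\sqrt{\varrho(z)}$, for which $ds=(1-s^2)\,dz/(ms)$ and $ms^2\le2z$. This gives
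\begin{equation}\label{eq:cap}
\Pr\big(\Theta_1\ge\sqrt{\varrho(v)}\big)\ge c_0\int_v^\infty\frac{e^{-z}}{\sqrt z}\,dz\ge\frac{c_0e^{-v}}{\sqrt{1+v}} .
\end{equation}

\emph{Codebook.} Let $W=\lfloor\min\{r/2,\sqrt m\}\rfloor$. For integers $|i|\le W$, put
\[
v_i=r+2+i\le2r,\qquad n_i=e^{r+i}\sqrt r/W\ge1 .
\]
Let $\mu=\E\|X\|$. The Gaussian Poincar\'e inequality gives $\mu^2\ge m-1$. For each $i$ and each $j\ge1$, block $(i,j)$ consists of $\lceil n_i\rceil$ points $\mu\sqrt{\varrho(v_i)}\,\Theta$, and all directions $\Theta$ are independent and uniform.

\emph{Encoder.} A point of block $(i,j)$ is a \emph{hit} if its direction satisfies $\langle\Theta,X\rangle\ge\sqrt{\varrho(v_i)}\,\|X\|$. Given $X\ne0$, the probability that the block contains a hit depends only on $i$. By \eqref{eq:cap}, it is at least $p_0=1-e^{-c_0/W}$. The encoder accepts each block that contains a hit with a probability chosen to make the overall acceptance probability exactly $p_0$. The acceptance indicators are then i.i.d.\ and independent of $X$.

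Let $J$ be the first $j$ with an accepted block. Choose $I$ uniformly among the $i$ for which $(i,J)$ is accepted, and output a hit $\hat X$ from block $(I,J)$. Then $I$ is uniform on $\{-W,\dots,W\}$ and independent of $X$. The index $J$ is geometric with success probability $1-(1-p_0)^{2W+1}$, so $\E[J]\le C$.

\emph{Distortion.} We have $\langle X,\hat X\rangle\ge\mu\|X\|\varrho(v_I)$ and $\|\hat X\|^2=\mu^2\varrho(v_I)$. Hoeffding's lemma gives $\E[e^{-2I/m}]\le e^{2W^2/m^2}\le e^{2/m}$. Therefore
\begin{align*}
\E\|X-\hat X\|^2&\le m-\mu^2\,\E[\varrho(v_I)]\\
&\le1+me^{-2(r+1)/m}\le me^{-2r/m}.
\end{align*}
The last step uses $me^{-2r/m}(1-e^{-2/m})\ge2e^{-1/2}(1-1/m)>1$.

\emph{Index.} List the blocks in increasing order of $2^jn_i$. The $n_i$ form a geometric progression with ratio $e$, and $\lceil n_i\rceil\le2n_i$. Hence the blocks with $2^jn_i\le x$ contain at most $\sum_{j\ge1}4x2^{-j}=4x$ points. The position $K$ of $\hat X$ is thus at most $4\cdot2^Jn_I$, and
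\[
\E[\ln K]\le r+\ln(\sqrt r/W)+C .
\]
This is the required bound, since $W\ge\frac14\min\{r,\sqrt m\}$.

\emph{Derandomization.} We proceed as in \cite{sfrl}. The pair $(\E\|X-\hat X\|^2,\E[\ln K])$ is an average over codebooks. By Carath\'eodory's theorem, it is a convex combination of the pairs of three fixed codebooks. Interleave their lists and let the encoder choose among them at random. This multiplies $K$ by at most $3$.
\end{IEEEproof}

\subsection{Proof of Part (b)}

Here $D_0=me^{-2r/m}$. Apply Lemma~\ref{lem:code} with $r+1$ in place of $r$. The distortion is then strictly below $D_0$, and by \eqref{eq:profile},
\begin{equation}\label{eq:finalK}
\E[\ln K]\le r-\Gamma(D_0)\ln q+C .
\end{equation}
Replace $K$ by $1$ when it exceeds a threshold $k^*$. This preserves \eqref{eq:finalK}, and for large $k^*$ the resulting distortion $D'$ is still below $D_0$. Let $0<\delta\le(\sqrt{D_0}-\sqrt{D'})/2$.

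Quantize $X$ to finitely many values with mean squared error at most $\delta^2$. Name these values by distinct strings of one length $l$, chosen larger than the lengths of the first $k^*$ summaries. Let $T$ be the name and $\emb(T)$ the value. This source is $\delta$-Gaussian with $\mathbf G=X$. Embed the $k$th shortest summary at $y_k$ for $k\le k^*$, and embed the remaining strings arbitrarily.

Given $T$, the summarizer draws $K$ from its conditional law and outputs the $K$th shortest summary $S$. Its distortion is at most $(\sqrt{D'}+\delta)^2\le D$, where $D=(\sqrt{D_0}-\delta)^2$. Either $\len(S)=k_0$, or
\[
K>|\cS(\len(S)-1)|\ge bq^{h(\len(S)-1)} .
\]
In both cases $h\len(S)$ is at most $\log K$ plus a constant that depends only on $b$, $h$ and $k_0$. With $R=\E[\len(S)]/l$, the claim follows from \eqref{eq:finalK}. \hfill\IEEEQED

\end{document}
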